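# A Short Proof of the Sample Complexity Bounds for Interventional Causal Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that causally related latent variables are observed through an unknown linear map, with one soft intervention available per variable. Acartürk, Varıcı, Shanmugam, and Tajer bounded the number of samples needed to learn the latent graph up to ancestors and the latent variables up to mixing with parents. This paper derives their bounds from two elementary lemmas, for the same algorithms and any consistent score estimator. The first lemma recognizes ancestral sets by a rank count. The second controls score estimation error by the triangle inequality in $L^2$. The proof imports no identifiability or matrix perturbation theorem, and for graph recovery it tolerates a score error at least $\sqrt n$ times larger, where $n$ is the latent dimension. One constant in the published graph theorem must be corrected, as a two-node example shows. We prove the corrected theorem, and we show that changing one test in the algorithm achieves the sample bound exactly as printed.

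## 1 Introduction

In causal representation learning (CRL), a latent vector $Z\in\mathbb R^n$ follows a causal model on a directed acyclic graph (DAG) $\mathcal G$, and the learner sees only a transformation $X$ of $Z$. The goal is to infer both $\mathcal G$ and $Z$. For linear transformations, general latent models, and soft interventions, Acartürk et al. [1] gave the first finite-sample guarantees. Their Theorems 1 and 2 turn the accuracy of any score estimator into recovery guarantees. Their Theorems 3 and 4 substitute the rate of an estimator based on a reproducing kernel Hilbert space (RKHS). We give a short proof of these results.

- **Latent graph recovery:** Theorem 1 gives the graph bound of [1], with a score tolerance at least $\sqrt n$ times larger. The RKHS estimator needs $\mathcal O((\log\frac1\delta)^4)$ samples.
- **Latent variables recovery:** Theorem 2 gives the variable bound of [1]. The RKHS estimator needs $\mathcal O((\frac1\epsilon\log\frac1\delta)^4)$ samples.
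- **A necessary correction:** The range of the orthogonality threshold $\gamma$ in [1, Theorem 1] is too large, so that statement is false as printed (Proposition 1). Theorem 1(a) keeps the algorithm and corrects the constant. Theorem 1(b) keeps the printed sample bound and removes $\gamma$ from the algorithm.

**Methodology.** The proof in [1] runs through its Lemmas 6–20. It imports rank lemmas from [2], converts score errors into errors in correlation matrices, and applies Weyl's inequality and two Davis–Kahan theorems. We make two changes. First, one count shows that the score differences of any $k$ environments span at least $k$ dimensions, with equality exactly when their targets form an ancestral set. Every relevant test in the graph algorithms asks whether this equality holds. Second, we compare the square roots of the quadratic forms of the correlation matrices. These are $L^2$ norms, so the score error bounds their difference directly.

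**Related work.** The model and algorithms are those of [1], which builds on the score-based framework of Varıcı et al. [2]. Lemma 1(i) is from these papers. The cases of Lemma 1(ii) for an ancestral set, and for such a set with one node deleted, are due to [2] and are quoted in [1, Lemma 8]. We prove the statement for all sets at once. Squires et al. [3] earlier used ranks of precision matrix differences in linear latent models. Lemma 2 is an elementary case of singular subspace perturbation in the sense of Wedin [4], and we claim no novelty for it as linear algebra. Later finite-sample studies [5, 6] assume linear latent models, so they do not cover the present setting. We know of no proof of the theorems of [1] other than the original.

**Notations.** We write $[n]=\{1,\dots,n\}$, use $\|\cdot\|$ for the Euclidean and spectral norms, and set $\|f\|_{p_X}^2=\mathbb E_{p_X}\|f(X)\|^2$. The parents and strict descendants of node $i$ are $\mathrm{pa}(i)$ and $\mathrm{de}(i)$, and $\overline{\mathrm{pa}}(i)=\mathrm{pa}(i)\cup\{i\}$. A set of nodes is *ancestral* if it contains the parents of all its elements.

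## 2 Data-generation process

**Latent causal model.** The density of $Z$ is $p_Z(z)=\prod_i p_i(z_i\mid z_{\mathrm{pa}(i)})$. Its factors are positive and continuously differentiable.

**Transformation model.** We observe $X=\mathbf GZ$, where $\mathbf G\in\mathbb R^{d\times n}$ has rank $n$. Let $\mathbf g_i$ be the columns of $\mathbf G$, and let $\mathbf h_i^\top$ be the rows of its pseudoinverse $\mathbf G^\dagger$. Then $\mathbf h_i^\top\mathbf g_j=\mathbb 1\{i=j\}$. Hence
$$\mathcal W_{\mathcal M}\triangleq\mathrm{span}\{\mathbf h_i:i\in\mathcal M\}$$
has dimension $|\mathcal M|$ and is orthogonal to $\mathbf g_j$ for every $j\notin\mathcal M$.

**Intervention model.** There is one observational environment, and one interventional environment per node, with unknown targets. The algorithms never see the names of the latent nodes, so we give the name $m$ to the target of environment $m$. This absorbs the permutation in the guarantees of [1]. Environment $m$ replaces $p_m$ by a different positive, continuously differentiable conditional density $q_m(z_m\mid z_{\mathrm{pa}(m)})$. Each environment supplies $N$ independent samples.

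**Score functions.** Let $p_X$ and $p_X^m$ be the observational and interventional densities on $\mathrm{col}(\mathbf G)$. The score differences are $\boldsymbol d^m\triangleq\nabla\log p_X^m-\nabla\log p_X$, with gradients taken within $\mathrm{col}(\mathbf G)$. As in [1], they are square integrable under $p_X$. Put $\ell_m\triangleq\log(q_m/p_m)$. Graph recovery uses the following condition.

**Assumption 1** ([1, 2]). *For every $m$ and every $k\in\mathrm{pa}(m)$, the ratio $\partial_k\ell_m/\partial_m\ell_m$ is nonconstant.*

## 3 Identifiability objectives

**Definition 1.** *An estimate $\hat{\mathcal G}$ achieves $\delta$–PAC graph recovery if its transitive closure is isomorphic to that of $\mathcal G$ with probability at least $1-\delta$.*

**Definition 2.** *An estimate $\hat Z=\mathbf HX$ achieves $(\epsilon,\delta)$–PAC variables recovery if, with probability at least $1-\delta$, we have $\mathbf H\mathbf G=\mathbf C_{\rm pa}+\mathbf C_{\rm err}$, where row $m$ of $\mathbf C_{\rm pa}$ is supported on $\overline{\mathrm{pa}}(m)$ and $\|\mathbf C_{\rm err}\|\le\epsilon$.*

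This support condition is the one meant by "mixing with parents" and used in [1, Lemma 7]. Its two indices appear transposed in [1, Definition 2].

**Noisy score model.** We are given estimators $\hat{\boldsymbol d}^m$ and a function $N(\xi,\delta)$. Whenever $N\ge N(\xi,\delta)$, the event
$$\max_{m\in[n]}\|\hat{\boldsymbol d}^m-\boldsymbol d^m\|_{p_X}\le\xi\tag{1}$$
has probability at least $1-\delta$.

## 4 CRL algorithms

For $\mathcal M\subseteq[n]$, define
$$\mathbf R^{\mathcal M}\triangleq\sum_{m\in\mathcal M}\mathbb E_{p_X}\big[\boldsymbol d^m(\boldsymbol d^m)^\top\big],\qquad \hat{\mathbf R}^{\mathcal M}\triangleq\sum_{m\in\mathcal M}\mathbb E_{p_X}\big[\hat{\boldsymbol d}^m(\hat{\boldsymbol d}^m)^\top\big].$$
As in [1, (16)], both expectations are exact, and the data enter through $\hat{\boldsymbol d}^m$. Let $\mathbf P_{\mathcal M}$ be the orthogonal projector onto $\mathrm{col}(\mathbf R^{\mathcal M})$. Let $\hat{\mathbf P}_{\mathcal M}$ be the orthogonal projector onto the eigenspaces of $\hat{\mathbf R}^{\mathcal M}$ with eigenvalues greater than a threshold $\eta$. We abbreviate $\{m\}$ to $m$.

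The next lemma is all we need from the causal model.

**Lemma 1** (Rank count).

*(i) For every $m$, we have $\mathrm{col}(\mathbf R^m)\subseteq\mathcal W_{\overline{\mathrm{pa}}(m)}$ and $\mathbf R^m\mathbf g_m\ne0$.*

*(ii) Let Assumption 1 hold. If $\mathcal M$ is ancestral, then $\mathrm{col}(\mathbf R^{\mathcal M})=\mathcal W_{\mathcal M}$, so $\mathrm{rank}\,\mathbf R^{\mathcal M}=|\mathcal M|$. Otherwise, $\mathrm{rank}\,\mathbf R^{\mathcal M}>|\mathcal M|$.*

In terms of projectors, the three algorithms of [1] read as follows.

**Algorithm 1 – Causal order.** Set $\mathcal V_n=[n]$. For $t=n,\dots,2$, find $k\in\mathcal V_t$ with $\mathrm{rank}\,\hat{\mathbf P}_{\mathcal V_t\setminus\{k\}}=t-1$, and set $\pi_t=k$ and $\mathcal V_{t-1}=\mathcal V_t\setminus\{k\}$. Let $\pi_1$ be the remaining element.

**Algorithm 2 – Latent graph.** Start with all child sets $\hat{\mathrm{ch}}(m)$ empty. For $t=n-1,\dots,1$, and within each pass for $j=t+1,\dots,n$, put $\mathcal M=\mathcal V_j\setminus(\{\pi_t\}\cup\hat{\mathrm{ch}}(\pi_t))$. If
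$$\big\|(\mathbf I-\hat{\mathbf P}_{\mathcal M})\hat{\mathbf P}_{\mathcal V_t}\big\|\le\gamma,\tag{O}$$
add $\pi_j$ and all of $\hat{\mathrm{ch}}(\pi_j)$ to $\hat{\mathrm{ch}}(\pi_t)$.

**Algorithm 3 – Inverse transform.** Choose any unit vector in the range of $\hat{\mathbf P}_m$ as row $m$ of $\mathbf H$.

We also analyze the variant of Algorithm 2 that replaces the orthogonality test (O) by the rank test
$$\mathrm{rank}\,\hat{\mathbf P}_{\mathcal M}>|\mathcal M|.\tag{R}$$

## 5 Sample complexity analysis

**Threshold selection.** Let $\eta^*$ be the smallest nonzero eigenvalue of any $\mathbf R^{\mathcal M}$, and fix $\eta\in(0,\eta^*)$ throughout. The bounds in [1] use the constants
$$\eta_*=\min\{\eta,\eta^*-\eta\},\qquad\beta=\big(4\max_m\|\boldsymbol d^m\|_{p_X}\big)^{-1},\qquad\beta_{\min}=2\min_m\|\boldsymbol d^m\|_{p_X}.$$
Our proof replaces these three by the single margin
$$\rho\triangleq\min\{\sqrt\eta,\ \sqrt{\eta^*}-\sqrt\eta\}.$$

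For test (O), [1] allows $0<\gamma<\gamma^*$, where $\gamma^*=\min_i\|\mathbf g_i\|\|\mathbf h_i\|\ge1$. The products in this definition must be inverted. We therefore set
$$\gamma^\circ\triangleq\min_i\frac1{\|\mathbf g_i\|\|\mathbf h_i\|}\le1,\qquad\gamma_*\triangleq\min\{\gamma,\gamma^\circ-\gamma\}.$$

**Proposition 1.** *There is a model satisfying Assumption 1, with $\gamma^\circ=1/\sqrt2$ and $\gamma^*=\sqrt2$, in which Algorithms 1 and 2 with exact scores return a wrong graph for every $\gamma\in[\gamma^\circ,\gamma^*)$.*

**Sample complexity results.** One lemma handles all estimation error.

**Lemma 2** (Stability). *Suppose that (1) holds, $\mathcal M\neq\emptyset$, and $\tau\triangleq\sqrt{|\mathcal M|}\,\xi<\rho$. Then*
$$\mathrm{rank}\,\hat{\mathbf P}_{\mathcal M}=\mathrm{rank}\,\mathbf P_{\mathcal M}\qquad\text{and}\qquad\|\hat{\mathbf P}_{\mathcal M}-\mathbf P_{\mathcal M}\|\le\tau/\sqrt\eta.$$

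**Theorem 1** (Sample complexity – Graph). *Under Assumption 1, Algorithms 1 and 2 achieve $\delta$–PAC graph recovery from $N(\xi,\delta)$ samples in each of the following cases.*

*(a) Test (O) is used with $\gamma\in(0,\gamma^\circ)$, and $0<\xi\le\rho\gamma_*/(4\sqrt n)$.*

*(b) Test (R) is used, and $0<\xi\le\rho/(2\sqrt n)$.*

*In particular, one may take the tolerance of [1, Theorem 1],*
$$\xi=\epsilon_{\mathcal G}\triangleq\min\Big\{\frac{\beta\eta_*}{n},\ \frac{\beta\eta_*\gamma_*}{2n},\ \beta_{\min}\Big\}.$$
*In case (b), this holds with any positive number in place of $\gamma_*$, including the one printed in [1].*

**Theorem 2** (Sample complexity – Variables). *Algorithm 3 achieves $(\epsilon,\delta)$–PAC variables recovery from $N(\xi,\delta)$ samples whenever*
$$0<\xi\le\frac\rho2\min\Big\{1,\ \frac{\epsilon}{\sqrt n\|\mathbf G\|}\Big\}.$$
*In particular, one may take the tolerance of [1, Theorem 2],*
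$$\xi=\epsilon_Z\triangleq\min\Big\{\frac{\epsilon\beta\eta_*}{\sqrt n\|\mathbf G\|},\ \beta\eta_*,\ \beta_{\min}\Big\}.$$

**RKHS-based score estimator.** As in [1], explicit rates come from the estimator of Zhou, Shi, and Zhu [7].

**Corollary 1.** *Suppose that every environment meets the conditions on this estimator stated in Appendix E. Then Theorems 1 and 2 hold with*
$$N(\xi,\delta)=\Big(\max\Big\{\frac C\xi,\ 2\sqrt2\kappa^2\Big\}\Big)^4\Big(\log\frac{8n}\delta\Big)^4,\tag{2}$$
*where $C$ and $\kappa$ depend only on the kernel and the distributions.*

Taking $\xi=\epsilon_{\mathcal G}$ and $\xi=\epsilon_Z$ gives Theorems 3 and 4 of [1], with the same correction to $\gamma^*$. The display in [1, Theorem 4] has $\epsilon\cdot\epsilon_Z$ in place of $\epsilon_Z$, which counts $\epsilon$ twice. For $\epsilon\le1$ that sample size is larger, so it also suffices. Using the largest $\xi$ allowed by Theorem 1 reduces the explicit factor $n^4$ in the graph bound to $n^2$, though the model constants may also depend on $n$.

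## 6 Conclusion

The finite-sample guarantees of [1] follow from a rank count and an $L^2$ stability bound. The same argument corrects the range of the orthogonality threshold and shows that rank tests alone recover the graph up to ancestors.

# Appendices

## A Proof structure

Appendices B and C prove Lemmas 1 and 2, and Appendix D deduces Theorems 1 and 2. These three appendices use no cited result. Appendix E substitutes the RKHS rate, and Appendix F proves Proposition 1.

## B Infinite-sample regime: proof of Lemma 1

**Part (i).** The densities $p_X^m$ and $p_X$ carry the same constant Jacobian factor, so $\log(p_X^m/p_X)(x)=\ell_m(\mathbf G^\dagger x)$ on $\mathrm{col}(\mathbf G)$. Each $\mathbf h_i$ lies in $\mathrm{col}(\mathbf G)$, and the chain rule gives
$$\boldsymbol d^m(\mathbf Gz)=\sum_{i\in\overline{\mathrm{pa}}(m)}\partial_i\ell_m(z)\,\mathbf h_i.$$
This proves the inclusion and shows that $\mathbf g_i^\top\boldsymbol d^m(\mathbf Gz)=\partial_i\ell_m(z)$.

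We have $\mathbf u^\top\mathbf R^m\mathbf u=\mathbb E_{p_X}(\mathbf u^\top\boldsymbol d^m)^2$. Since $\boldsymbol d^m$ is continuous and $p_Z>0$,
$$\mathbf R^m\mathbf u=0\iff\mathbf u^\top\boldsymbol d^m\equiv0.\tag{3}$$
If $\partial_m\ell_m\equiv0$, then $q_m=c(z_{\mathrm{pa}(m)})\,p_m$. Integrating over $z_m$ gives $c=1$, contrary to $q_m\ne p_m$. Hence $\partial_m\ell_m\not\equiv0$, and $\mathbf R^m\mathbf g_m\ne0$.

**Part (ii).** Add the elements of $\mathcal M$ one at a time, in a topological order of $\mathcal G$. Consider the step that adds $j$ to the set $\mathcal A$ of earlier elements. The matrices are positive semidefinite, so
$$\mathrm{null}(\mathbf R^{\mathcal A\cup\{j\}})=\mathrm{null}(\mathbf R^{\mathcal A})\cap\mathrm{null}(\mathbf R^j).$$
Node $j$ is neither in $\mathcal A$ nor a parent of an element of $\mathcal A$. By (i), $\mathbf R^{\mathcal A}\mathbf g_j=0$ and $\mathbf R^j\mathbf g_j\ne0$. Thus every step raises the rank by at least one, and $\mathrm{rank}\,\mathbf R^{\mathcal M}\ge|\mathcal M|$.

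If $\mathcal M$ is ancestral, then (i) gives $\mathrm{col}(\mathbf R^{\mathcal M})\subseteq\mathcal W_{\mathcal M}$, and equality follows by dimension.

Otherwise, consider the first $j$ that has a parent $k\notin\mathcal M$. Then $k$ too is neither in $\mathcal A$ nor a parent of an element of $\mathcal A$. So $\mathbf R^{\mathcal A}$ vanishes on the plane $\mathrm{span}\{\mathbf g_j,\mathbf g_k\}$. The functions $\partial_j\ell_j\not\equiv0$ and $\partial_k\ell_j$ are linearly independent by Assumption 1. By (3), this plane meets $\mathrm{null}(\mathbf R^j)$ only at $0$. This step therefore raises the rank by at least two, and $\mathrm{rank}\,\mathbf R^{\mathcal M}>|\mathcal M|$. ∎

## C Bounded score estimation noise: proof of Lemma 2

Drop the index $\mathcal M$. Define linear maps from $\mathbb R^d$ to $L^2(p_X)^{\mathcal M}$ by
$$T\mathbf u=(\mathbf u^\top\boldsymbol d^m)_{m\in\mathcal M},\qquad\hat T\mathbf u=(\mathbf u^\top\hat{\boldsymbol d}^m)_{m\in\mathcal M}.$$
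Then $\|T\mathbf u\|^2=\mathbf u^\top\mathbf R\mathbf u$ and $\|\hat T\mathbf u\|^2=\mathbf u^\top\hat{\mathbf R}\mathbf u$. By (1) and Cauchy–Schwarz, $\|\hat T\mathbf u-T\mathbf u\|\le\tau\|\mathbf u\|$. The definitions of the projectors and the triangle inequality now give
$$\mathbf P\mathbf u=0\ \Longrightarrow\ \sqrt\eta\,\|\hat{\mathbf P}\mathbf u\|\le\|\hat T\mathbf u\|\le\tau\|\mathbf u\|,\tag{4}$$
$$\hat{\mathbf P}\mathbf u=0\ \Longrightarrow\ \sqrt{\eta^*}\,\|\mathbf P\mathbf u\|\le\|T\mathbf u\|\le(\sqrt\eta+\tau)\|\mathbf u\|.\tag{5}$$
Since $\tau<\sqrt\eta$, (4) shows that $\mathbf P$ is injective on the range of $\hat{\mathbf P}$. Since $\sqrt\eta+\tau<\sqrt{\eta^*}$, (5) shows that $\hat{\mathbf P}$ is injective on the range of $\mathbf P$. So the ranks agree.

Inequality (4) also says that $\|\hat{\mathbf P}(\mathbf I-\mathbf P)\|\le\tau/\sqrt\eta$. For projectors of equal rank, this norm equals $\|\hat{\mathbf P}-\mathbf P\|$. To check this standard fact, write
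$$\hat{\mathbf P}-\mathbf P=\hat{\mathbf P}(\mathbf I-\mathbf P)-(\mathbf I-\hat{\mathbf P})\mathbf P.$$
The two terms act on orthogonal subspaces and have orthogonal ranges, so the norm of their difference is the larger of their norms. Let $\mathbf U$ and $\hat{\mathbf U}$ be orthonormal bases of the ranges of $\mathbf P$ and $\hat{\mathbf P}$. Because $\mathbf U^\top\hat{\mathbf U}$ is square, both terms have squared norm $1-\sigma_{\min}(\mathbf U^\top\hat{\mathbf U})^2$. ∎

## D Sample complexity for a generic score estimator

We work on the event (1), which has probability at least $1-\delta$. The rest of the argument is deterministic.

### D.1 Proof of Theorem 1

In both cases $\sqrt n\,\xi<\rho$. By Lemmas 1 and 2, for nonempty $\mathcal M$,
$$\mathrm{rank}\,\hat{\mathbf P}_{\mathcal M}\ge|\mathcal M|,\quad\text{with equality exactly when $\mathcal M$ is ancestral.}\tag{6}$$

**Causal order.** The set $\mathcal V_n$ is ancestral. By (6), Algorithm 1 accepts $k$ exactly when $\mathcal V_t\setminus\{k\}$ is ancestral. If $\mathcal V_t$ is ancestral, such a $k$ exists: take any element with no child in $\mathcal V_t$. So every $\mathcal V_t$ is ancestral. Relabel nodes and environments together so that $\pi_t=t$ and $\mathcal V_t=[t]$.

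**Edges.** We show by downward induction that pass $t$ ends with $\hat{\mathrm{ch}}(t)=\mathrm{de}(t)$. Both sets are empty for $t=n$. During pass $t$, we claim that the value of $\hat{\mathrm{ch}}(t)$ just before step $j$ is
$$\mathcal D_j\triangleq\bigcup_{k\in\mathrm{de}(t),\ k<j}\big(\{k\}\cup\mathrm{de}(k)\big).$$
Here $\mathcal D_{t+1}=\emptyset$ and $\mathcal D_{n+1}=\mathrm{de}(t)$, so it suffices to check that each step preserves the claim.

A successful test at step $j$ adds $\{j\}\cup\mathrm{de}(j)$. If $j\in\mathcal D_j$, this adds nothing and $\mathcal D_{j+1}=\mathcal D_j$, so the outcome is irrelevant. If $j\notin\mathcal D_j$, we must show that the test succeeds exactly when $j\in\mathrm{de}(t)$.

The set $\mathcal D_j\subseteq\mathrm{de}(t)$ is closed under taking descendants. Hence $\mathcal A=[j]\setminus\mathcal D_j$ is ancestral, and it contains $[t]$ and $j$. The tested set is $\mathcal M=\mathcal A\setminus\{t\}$, which is ancestral exactly when it contains no descendant of $t$. All descendants of $t$ smaller than $j$ lie in $\mathcal D_j$. Therefore
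$$\mathcal M\text{ is not ancestral}\iff j\in\mathrm{de}(t).$$
Together with (6), this proves (b).

**Orthogonality test.** For (a), let $S=\|(\mathbf I-\mathbf P_{\mathcal M})\mathbf P_{[t]}\|$. By Lemma 1, $\mathbf P_{[t]}$ projects onto $\mathcal W_{[t]}$, and there are two cases.

- If $j\in\mathrm{de}(t)$, then $\mathrm{col}(\mathbf R^{\mathcal M})\subseteq\mathcal W_{\mathcal A}$ has dimension greater than $|\mathcal A|-1$. It thus equals $\mathcal W_{\mathcal A}\supseteq\mathcal W_{[t]}$, and $S=0$.
- If $j\notin\mathrm{de}(t)$, then $\mathrm{col}(\mathbf R^{\mathcal M})=\mathcal W_{\mathcal M}$ is orthogonal to $\mathbf g_t$. So $S\ge\gamma^\circ$, because
$$1=\mathbf g_t^\top\mathbf h_t=\mathbf g_t^\top(\mathbf I-\mathbf P_{\mathcal M})\mathbf P_{[t]}\mathbf h_t\le S\,\|\mathbf g_t\|\|\mathbf h_t\|.$$

Replace the two projectors by their estimates, one at a time. By Lemma 2, the statistic in (O) differs from $S$ by at most $2\sqrt n\,\xi/\sqrt\eta\le\gamma_*/2$. It is therefore below $\gamma$ in the first case and above $\gamma$ in the second. ∎

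### D.2 Proof of Theorem 2

Apply Lemma 2 with $\mathcal M=\{m\}$ and $\tau=\xi<\rho$. Since $\mathbf R^m\ne0$, we have $\hat{\mathbf P}_m\neq0$, so Algorithm 3 finds a unit vector $\mathbf v_m$. It satisfies
$$\|\mathbf v_m-\mathbf P_m\mathbf v_m\|=\|(\hat{\mathbf P}_m-\mathbf P_m)\mathbf v_m\|\le\xi/\rho.$$
Let $\mathbf C_{\rm pa}$ have rows $(\mathbf P_m\mathbf v_m)^\top\mathbf G$, and put $\mathbf C_{\rm err}=\mathbf H\mathbf G-\mathbf C_{\rm pa}$. By Lemma 1(i), row $m$ of $\mathbf C_{\rm pa}$ is supported on $\overline{\mathrm{pa}}(m)$. Each row of $\mathbf C_{\rm err}$ has norm at most $\|\mathbf G\|\xi/\rho$. Hence $\|\mathbf C_{\rm err}\|\le\sqrt n\,\|\mathbf G\|\xi/\rho\le\epsilon$. ∎

### D.3 The published tolerances

It remains to check that $\epsilon_{\mathcal G}$ and $\epsilon_Z$ are admissible values of $\xi$. Since $\mathbf R^m\ne0$, we have $\eta^*\le\mathrm{tr}\,\mathbf R^m=\|\boldsymbol d^m\|_{p_X}^2$, and so $\beta\le1/(4\sqrt{\eta^*})$. Also,
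$$\eta\le2\sqrt{\eta^*}\sqrt\eta\qquad\text{and}\qquad\eta^*-\eta\le2\sqrt{\eta^*}\,(\sqrt{\eta^*}-\sqrt\eta),$$
so $\eta_*\le2\sqrt{\eta^*}\rho$. Multiplying gives $\beta\eta_*\le\rho/2$. Consequently,
$$\epsilon_{\mathcal G}\le\min\Big\{\frac{\rho}{2n},\frac{\rho\gamma_*}{4n}\Big\},\qquad\epsilon_Z\le\frac\rho2\min\Big\{1,\frac\epsilon{\sqrt n\|\mathbf G\|}\Big\}.$$
Both are admissible, the first with a factor $\sqrt n$ to spare. ∎

## E Sample complexity for the RKHS-based score estimator

Estimation takes place in the Euclidean space $\mathrm{col}(\mathbf G)$, which the data span almost surely. Let $\mathcal K$ be a matrix-valued kernel on this space, with RKHS $\mathcal H$ and $\sup_x\mathrm{tr}\,\mathcal K(x,x)\le\kappa^2$. We use the same external result as [1], under the same hypotheses. It concerns a single density and involves no causal structure.

**Theorem** ([7, Theorem B.1], Tikhonov regularization, source exponent 1). *Let a density $p$ and the kernel $\mathcal K$ satisfy the regularity conditions [7, Assumptions B.1–B.5]. Suppose that $\nabla\log p=\int\mathcal K(x,\cdot)f(x)p(x)\,dx$ for some $f\in\mathcal H$. There is a constant $C_p$ such that, for $\delta\in(0,1)$ and $N\ge(2\sqrt2\kappa^2\log\frac4\delta)^4$ independent samples from $p$, the estimator $\hat{\boldsymbol s}$ with regularization parameter $N^{-1/4}$ satisfies*
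$$\|\hat{\boldsymbol s}-\nabla\log p\|_{\mathcal H}\le C_pN^{-1/4}\log\tfrac4\delta$$
*with probability at least $1-\delta$.*

*Proof of Corollary 1.* Apply this theorem with failure probability $\delta/(2n)$ in each of the $n+1\le2n$ environments. Let $\hat{\boldsymbol d}^m$ be the estimate in environment $m$ minus the observational estimate. The reproducing property gives $\|f(x)\|\le\kappa\|f\|_{\mathcal H}$ for all $x$, so $\|f\|_{p_X}\le\kappa\|f\|_{\mathcal H}$. By a union bound, if $N\ge(2\sqrt2\kappa^2\log\frac{8n}\delta)^4$, then with probability at least $1-\delta$,
$$\max_m\|\hat{\boldsymbol d}^m-\boldsymbol d^m\|_{p_X}\le CN^{-1/4}\log\tfrac{8n}\delta,$$
where $C$ is $2\kappa$ times the largest of the $n+1$ constants $C_p$. The sample size (2) meets the condition on $N$ and makes the right side at most $\xi$. ∎

## F Threshold range: proof of Proposition 1

Take $n=d=2$, the empty graph, and $Z\sim\mathcal N(0,\mathbf I)$. Environment $m$ shifts the mean of $Z_m$ by one. Assumption 1 is vacuous, and $\boldsymbol d^m\equiv\mathbf h_m$. Let
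$$\mathbf G=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad\text{so that}\qquad\mathbf h_1=(1,-1)^\top,\quad\mathbf h_2=(0,1)^\top.$$
Both products $\|\mathbf g_i\|\|\mathbf h_i\|$ equal $\sqrt2$, so $\gamma^*=\sqrt2$ and $\gamma^\circ=1/\sqrt2$.

With exact scores, $\hat{\mathbf P}_m$ projects onto the line through $\mathbf h_m$. For either order $\pi$, Algorithm 2 performs a single test. Its statistic is the sine of the angle between these two lines, namely $1/\sqrt2$. Every $\gamma\ge1/\sqrt2$ therefore produces an edge, although $\mathcal G$ has none. ∎

The discrepancy originates in [1, (83)], which identifies the pseudoinverse of a set of columns of $\mathbf G$ with the corresponding rows of $\mathbf G^\dagger$. In this example, $\mathbf g_1^\dagger=(1,0)$, whereas the first row of $\mathbf G^\dagger$ is $(1,-1)$.
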